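# AND/OR search trees with domain splitting for sparse graphical models

Claude

*Autonomous unpublished manuscript*

## Abstract

The paper determines the structures on which sparse graphical models can be solved with a bounded time exponent by sum-product algorithms that use almost no memory. A model has $n$ variables and functions of arity at most $r$, each listed by at most $N$ nonzero tuples. The deciding parameter is the *adaptive depth* $d$ of its hypergraph. We show that AND/OR search without caching, if allowed to split domains, needs only $(2^r nN)^{2^{O(d)}}$ nodes. Conversely, on every fixed hypergraph, a subtraction-free program that has $N^{o(1)}$ registers and is correct for all values of the listed entries needs $N^{d-o(1)}$ steps in the worst case. Dynamic variable ordering alone does not reach this boundary. Whenever it achieves worst-case exponent $c$ without caching, a static pseudo tree achieves exponent $O(c^7)$. On a family with $d\le 2$ and logarithmic arity, every dynamic ordering gives a superpolynomial tree while splitting gives a polynomial one.

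*Keywords:* AND/OR search; Domain splitting; Dynamic variable ordering; Graphical models; Hypergraphs; Space complexity

## 1. Introduction

Constraint networks, probabilistic networks with determinism and database joins share a feature: most entries of their functions are zero. A function can then have many arguments and still be stored as a short list of tuples. For such models, complexity is better measured by the length $N$ of the lists and by the hypergraph of the scopes than by the domain size and the primal graph.

Algorithms for these models either store intermediate tables or search. For the first kind the theory is well developed, and is governed by fractional hypertree width and submodular width [2–4]. For the second kind, Dechter and Mateescu [1] showed that an AND/OR tree guided by a pseudo tree can be traversed with very little memory, in time exponential in the depth of the pseudo tree. With sparse tables, depth is replaced by the fractional cover number of a branch [5,6]. These bounds leave two questions open. Can dynamic variable ordering, whose study is deferred in [1], make more structures tractable? And is AND/OR search the right method when memory is scarce, or can some other sum-product algorithm handle more?

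In this paper we answer both questions, calling a class of hypergraphs tractable when the exponent of $N$ is bounded over the class. Without caching, dynamic ordering makes no new class tractable. Comparing a variable with a threshold before assigning it does. With this one addition, AND/OR tree search handles every class that can be handled by any sum-product program with $N^{o(1)}$ registers. These are exactly the classes of bounded adaptive depth. When the arity is logarithmic in the input size, the search on such a class runs in polynomial time.

The parameter is the depth counterpart of Marx's adaptive width [7], and domain splitting is an old device of constraint processing [8]. Our algorithm uses splitting to share effort among subproblems that have not yet been separated. We show that, if the adaptive depth is small, some variable always lies on the boundary of a constant fraction of the hardest subproblems. Halving its domain makes progress on all of them at once. Related work is discussed in Section 7.

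Sections 2 and 3 give the notation and the computational model. Section 4 defines the search trees and states the two main bounds. Section 5 develops the structure theory. Section 6 presents the algorithm, the resulting classification and the limits of dynamic ordering. Section 7 relates the results to other schemes, and Section 8 concludes. The proofs are collected in Appendix A.

## 2. Preliminaries

**Notations.** A hypergraph $H=(V,E)$ has $n$ variables and a set $E$ of nonempty *scopes* that cover $V$. Its arity is $r=\max_e|e|$ and its size is $\|H\|=\sum_e|e|$. The primal graph $G$ joins two variables when they share a scope. We assume that $G$ is connected, since components can be solved separately. For $U\subseteq V$, the set $\Gamma[U]$ consists of $U$ and its neighbors, and $\Gamma(U)=\Gamma[U]\setminus U$. Two sets are *apart* if they are disjoint and no edge joins them. A scope contains at most two vertices of an induced path.

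**Definition 1** (*pseudo tree, bag*). A *pseudo tree* [9] is a rooted tree $\mathcal T$ on $V$ in which every edge of $G$ joins a vertex to one of its ancestors. We write $path(v)$ for $v$ with its ancestors and $sub(v)$ for $v$ with its descendants. The *bag* of $v$ is $bag(v)=\{v\}\cup\Gamma(sub(v))$.

Every nonempty connected set has a *top* vertex, which is an ancestor of all its other vertices. A pseudo tree can be built by choosing a root and recursing on the components that remain.

**Definition 2** (*cover depth, cover width*). A *fractional cover* of $U\subseteq V$ is a map $\gamma:E\to\mathbb R_{\ge0}$ with $\sum_{e\ni u}\gamma_e\ge1$ for all $u\in U$. The least total weight of such a map is $\rho(U)$. The *cover depth* of a pseudo tree is $\max_v\rho(path(v))$, and its *cover width* is $\max_v\rho(bag(v))$. The least cover depth of a pseudo tree of $H$ is $\sigma(H)$.

The least cover width is the fractional hypertree width [2]. For fixed $k$, if this width is at most $k$, a decomposition of width $O(k^3)$ can be found in polynomial time [10]. Its bucket tree is a pseudo tree of cover width $O(k^3)$.

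## 3. Sparse graphical models

**Definition 3** (*sparse model*). A *sparse model* on $H$ has a finite ordered domain for each variable and a nonempty table $R_e$ of at most $N$ tuples for each scope. Each listed tuple $t$ has an entry $\theta_{e,t}$ in a commutative semiring, and all other tuples have entry zero. A *solution* is an assignment $x$ with $x_e\in R_e$ for all $e$. The reasoning problem is to compute
$$Z=\sum_x\prod_{e\in E}\theta_{e,x_e}.$$

Suitable semirings give consistency, solution counting, probability of evidence and the value of the most probable explanation.

**Definition 4** (*sum-product program*). A *sum-product program* of length $T$ with $S$ registers is a sequence of $T$ instructions. Each stores the sum or product of two operands in a register. An operand is a previously written register, a listed entry or a nonnegative constant. The program may depend arbitrarily on the tables $R_e$, but its last instruction must produce $Z$ as a polynomial in the listed entries.

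Such a program may exploit the structure and the zeros in any way, and may store, discard and recompute values at will. It cannot subtract or exploit coincidences among nonzero entries.

## 4. AND/OR search trees with domain splitting

We begin with an example in which every variable is a bad one to assign first.

**Example 5.** The variables of $H_h$ are the binary strings of length $1,\dots,h$. For each string $s$ of length less than $h$, including the empty string, there is a scope consisting of $s0$, $s1$ and the nonempty prefixes of $s$. Two variables are adjacent when they are siblings or one is a prefix of the other. Here $n=2^{h+1}-2$ and $r=h+1$.

Suppose we enumerate the values of variable $0$. The subproblem below variable $1$ is then solved once per value, although its tables need not shrink. The same waste can recur at all $h$ levels. Suppose instead that we halve the domains of $0$ and $1$ alternately until one of them is fixed. Then each of the two subproblems benefits from every second step.

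### 4.1. The search spaces

A *box* gives each variable an interval of its domain.

**Definition 6** (*splitting tree, enumeration tree*). An OR node consists of a connected set $C$ of unassigned variables and a box in which the variables of $\Gamma(C)$ are assigned. The root has $C=V$ and the full box. Each OR node selects a variable $u\in C$.

1. In an *enumeration tree*, the node has an AND child $u=a$ for each value $a$.
2. In a *splitting tree*, the node also selects a value $a$, and has the AND children $u<a$, $u=a$ and $u>a$.

Each AND child restricts the box accordingly, and is pruned if some table has no tuple in the new box. A child $u=a$ assigns $u$. Its weight is the product of the entries of the scopes with $e\cap C=\{u\}$, and its OR children are the components of $C\setminus\{u\}$. A child $u<a$ or $u>a$ has weight $1$ and a single OR child with the same set $C$.

OR nodes add the values of their children. AND nodes multiply their weight by the values of their children. By induction, an OR node evaluates to the sum, over assignments to $C$ within its box, of the product of the functions that meet $C$. The root therefore evaluates to $Z$.

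Enumeration trees model dynamic variable ordering. The static tree of a pseudo tree always selects the top vertex of $C$. At most $N^{\rho(U)}$ assignments to a set $U$ are compatible with every table [2,11], so the best static tree has $O(nN^{\sigma(H)})$ nodes [5,6].

### 4.2. Adaptive depth

**Definition 7** (*adaptive depth*). A *weighting* is a map $w:V\to\mathbb R_{\ge0}$ with $w(e)\le1$ for every scope $e$, where $w(U)=\sum_{u\in U}w(u)$. The *adaptive depth* of $H$ is
$$ad(H)=\max_w\ \min_{\mathcal T}\ \max_v\ w(path(v)).$$

By linear programming duality, exchanging the first two operators gives $\sigma(H)$. Thus $1\le ad(H)\le\sigma(H)$. Our main results are the following two bounds.

**Theorem 8** (*upper bound*). *For every integer $d\ge1$ there is an algorithm that computes $Z$, for every sparse model with $ad(H)\le d$, by depth-first traversal of a splitting tree with*
$$(2^r nN)^{2^{O(d)}}$$
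*nodes. For fixed $d$, the time per node is polynomial in $\|H\|$ and $N$, and the memory beyond the read-only input is $\mathrm{poly}(\|H\|)\log(2N)$ words.*

A word holds a domain value, a semiring element or $O(\log(\|H\|N))$ bits.

**Theorem 9** (*lower bound*). *For every $H$ and $N$ there are tables of at most $N$ tuples for which every sum-product program of length $T$ with $S$ registers satisfies*
$$T\,\bigl(2S\lceil\log_2T\rceil+6\bigr)^n\ \ge\ N^{ad(H)}.$$
*For fixed $H$ and $S=N^{o(1)}$, this gives $T\ge N^{ad(H)-o(1)}$. Splitting trees and enumeration trees for these tables also have at least $N^{ad(H)-o(1)}$ nodes.*

## 5. Hypergraphs of small adaptive depth

### 5.1. Three obstructions

**Proposition 10** (*paths and width*). *If $ad(H)\le d$, then every induced path has fewer than $4^d$ vertices, and $H$ has a pseudo tree of cover width $O(d^3)$.*

The third obstruction consists of many hard parts, each reached by a private path.

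**Definition 11** (*spider*). Fix an integer $q\ge2$. A *$q$-spider of order $0$* is a single variable. A *$q$-spider of order $j+1$* is a set $\bigcup_{i=1}^q(P_i\cup Y_i)$ such that:

1. $Y_1,\dots,Y_q$ are $q$-spiders of order $j$ that are pairwise apart;
2. the $P_i$ are induced paths with a common first vertex, and $P_i$ ends in $Y_i$;
3. $P_i$ avoids $\Gamma[Y_l]$ whenever $l\ne i$.

**Proposition 12** (*no large spiders*). *If $ad(H)\le d$ for an integer $d$, and $q=8d$, then $H$ has no $q$-spider of order $q$.*

We call $H$ *$(k,L,q)$-bounded* if it has a pseudo tree of cover width at most $k$, its induced paths have at most $L$ vertices, and it has no $q$-spider of order $q$. From now on, bags refer to a fixed pseudo tree of cover width at most $k$. This tree supplies small boundaries. The search does not follow it.

### 5.2. Targets

Consider a connected set $C_0$ and a family of nonempty connected sets, called *heavy*, that is closed under taking connected supersets. We want to assign variables until no remaining component is heavy.

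**Definition 13** (*targets*). Start with $U_1=C_0$. While $U_i$ contains a heavy set, choose one whose top vertex $v_i$ is as deep as possible. The *target* $B_i$ is the component of $U_i\cap sub(v_i)$ that contains $v_i$. Put
$$X_i=\{v_i\}\cup(\Gamma(B_i)\cap U_i),\qquad U_{i+1}=U_i\setminus(B_i\cup X_i).$$

For $C\subseteq C_0$, let $I(C)=\{i:B_i\subseteq C\}$. A variable $u\in C\cap X_i$ is *admissible* for $C$ if $u\ne v_i$ or $C\cap X_i=\{v_i\}$. A set is *reachable* if it arises from $C_0$ by repeatedly deleting an admissible variable and passing to a component.

**Proposition 14** (*properties of targets*). *The targets are heavy and pairwise apart. For every reachable $C$:*

1. *If $I(C)=\emptyset$, then $C$ contains no heavy set.*
2. *For every $i\in I(C)$, the set $bag(v_i)$ contains an admissible variable.*
3. *If $u\in C$ lies in $\Gamma[B_i]$ for at least two indices $i$, then $u$ is admissible, and $u\in bag(v_i)$ for all but at most $k$ of these indices.*

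The next statement is the basis of the branching rule.

**Proposition 15** (*a shared variable*). *Let $H$ be $(k,L,q)$-bounded and put $m=2kq^2L$. Suppose that $C_0$ contains no $q$-spider of order $j+1$, and that the heavy sets are the connected sets containing one of order $j$. For every reachable $C$ and every probability distribution $\mu$ on $I(C)$, some admissible $u$ satisfies*
$$\mu\{i:u\in bag(v_i)\}\ge 1/m .$$

## 6. Solving reasoning problems

### 6.1. Algorithm AO-SPLIT

The algorithm works in phases $j=q-1,\dots,0$. Phase $j$ destroys the spiders of order $j$.

For each target fix a fractional cover $\gamma^i$ of $bag(v_i)$ of weight at most $k$. At an OR node with set $C$, let $N_e$ be the number of tuples of $R_e$ in the box. The *load* of a target $i\in I(C)$ is
$$W_i=2^{|bag(v_i)\cap C|}\prod_e N_e^{\gamma^i_e}.$$
For $u\in bag(v_i)$ and $e\ni u$, let $p_e$ be the distribution of the value of $u$ in a uniformly random tuple of $R_e$ within the box. Let $\pi_i$ be the average of these distributions, with weights proportional to $\gamma^i_e$.

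**Algorithm 1** (AO-SPLIT). A call receives an OR node, a phase number $j$ and a family of targets. The first call receives the root, $j=q$ and no targets.

1. While $I(C)=\emptyset$, decrease $j$ by one and construct new targets with $C_0=C$. The heavy sets are the connected sets that contain a $q$-spider of order $j$.
2. For each $i\in I(C)$, compute a rational $\widehat W_i$ with $W_i\le\widehat W_i\le2W_i$.
3. Select an admissible $u$ that maximizes $\sum_{i\in J}\widehat W_i$, where $J=\{i\in I(C):u\in bag(v_i)\}$.
4. Let $a$ be a median of the distribution proportional to $\sum_{i\in J}\widehat W_i\pi_i$.
5. Evaluate the unpruned children $u<a$, $u=a$ and $u>a$ recursively, passing on $j$ and the targets. Return the sum of their values.

### 6.2. Complexity

**Theorem 16** (*size of the tree*). *On a $(k,L,q)$-bounded hypergraph, AO-SPLIT generates a splitting tree of height $O(q^3k^2L\log(2^rnN))$ with $(2^rnN)^{O(q^3k^2L)}$ nodes.*

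Together with Propositions 10 and 12, this gives the size bound of Theorem 8. Adding the lower bound yields the classification.

**Corollary 17** (*tractable classes*). *For a class of hypergraphs, the following are equivalent.*

1. *Its adaptive depth is bounded.*
2. *For some $k,L,q$, all its members are $(k,L,q)$-bounded.*
3. *For some $c$, every sparse model on a member has a splitting tree with at most $(2^rnN)^c$ nodes.*
4. *For some $c$, the sparse models on each fixed member have sum-product programs of length $O(N^c)$ with $N^{o(1)}$ registers. The hidden terms may depend on the member.*

### 6.3. Dynamic variable ordering without splitting

**Definition 18** (*neighbor depth, exclusive model*). Put $b(\emptyset)=0$ and
$$b(U)=\max_F\Bigl(1+\min_{u\in F}b(F\setminus\Gamma[u])\Bigr),$$
where $F$ ranges over the nonempty connected subsets of $U$. This is a form of the neighbor-depth of [12]. The *exclusive model* with parameter $K$ has domains $\{0,\dots,K\}$, and each table lists the tuples with at most one nonzero value. Its tables have at most $1+rK$ tuples.

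**Proposition 19.** *Every enumeration tree of the exclusive model has at least $K^{b(V)}$ nodes.*

This bound, and those below, remain valid under perfect pruning, that is, when every node whose box contains no solution is removed.

**Theorem 20** (*dynamic vs. static ordering*). *Fix $H$. If every sparse model on $H$ has an enumeration tree with $O(N^c)$ nodes, then $\sigma(H)\le\kappa c^7$ for an absolute constant $\kappa$.*

Static and dynamic orderings therefore have bounded exponents on the same classes. Splitting does strictly better, although for unrestricted arity its trees need not be polynomial in the input size.

**Proposition 21** (*separations*).

1. *The hypergraphs of Example 5 have $ad(H_h)\le2$, so all their sparse models have splitting trees of size $(nN)^{O(1)}$. They have models of size $2^{O(h)}$ whose enumeration trees all have at least $2^{h^2}$ nodes.*
2. *There are Boolean models of size $2^{O(h)}$, adaptive depth at most $2$ and arity $2^{\Theta(h)}$ whose splitting trees all have at least $2^{h^2}$ nodes.*

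## 7. Domain splitting and other schemes

### 7.1. Relationship with pseudo tree plans

Olteanu and Závodný [5] obtained the exponent $\sigma(H)$ for factorized representations that follow a fixed tree. Deeds, Merkl, Pichler and Suciu [6] analyze pseudo trees for sparse sum-product queries, with and without caches. Their plans are fixed by the query, and their complexity results are upper bounds. Proposition 21 shows that $\sigma$ can be unbounded on a class that needs no cache at all.

### 7.2. Relationship with adaptive and submodular width

Marx introduced adaptive width [7] and submodular width [3], and with them the idea of letting the decomposition depend on the instance. His algorithm and PANDA [4] partition the data and store intermediate relations. Berkholz and Vinall-Smeeth [13] prove a corresponding dichotomy for representations that share subexpressions. By Proposition 10 our classes have bounded fractional hypertree width, so they were known to be tractable with polynomial memory. What is new is their tractability without stored tables, and the fact that they are the only such classes for sum-product programs.

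### 7.3. Relationship with bounded arity

For bounded arity, adaptive depth is within a constant factor of the least depth of a pseudo tree. In that setting, Komarath, Pandey and Rahul [14] showed that this depth is the exponent of monotone formulas for graph homomorphism polynomials, and Chen and Müller [15] related it to parameterized logarithmic space. Theorem 9 combines the parse tree method used in [14,16] with a subdivision of time.

### 7.4. Relationship with other uses of splitting

Hwang and Mitchell [17] separated two-way from multiway branching as refutation methods. Deng, Lu and Tao [18] split boxes so as to halve a single fractional cover bound. AO-SPLIT has to reduce many such bounds at once, which it does in the manner of multiplicative weights.

Three further ideas are borrowed. The rounding in Proposition 10 adapts that of Korchemna et al. [19], and the recursion that follows it is from [10]. The targets come from the usual greedy packing argument on tree decompositions [20]. Example 5 is a binary variant of a substitution construction in [21].

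## 8. Conclusions

We have characterized the hypergraph classes on which sum-product programs with $N^{o(1)}$ registers achieve a bounded time exponent. They are the classes of bounded adaptive depth, and AND/OR tree search with domain splitting solves all of them. Without splitting, static and dynamic orderings reach the same, strictly smaller, family of classes.

The classification is exact, but the exponent is not: it lies between $d$ and $2^{O(d)}$. The lower bound does not cover algorithms that subtract or that branch on the values of the entries. It also remains open whether a richer kind of branching can remove the dependence on $2^r$.

## Appendix A. Proofs

We prove Theorem 8 after Theorem 16, on which it depends.

**Proof of Theorem 9** (*lower bound*). Let $w$ attain $d=ad(H)$. Give each variable $v$ a domain of size $\lfloor N^{w(v)}\rfloor\ge N^{w(v)}/2$, and list all tuples of every scope. Each table has at most $N$ tuples.

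Fix a program. For each instruction with a nonzero result, designate one monomial of that result. For each assignment $x$, fix a parse tree of its monomial: unfold the program from the last instruction, keeping one operand of each sum and both operands of each product. For each $e$, the entry $\theta_{e,x_e}$ occurs at exactly one leaf. Let $\tau(e)$ be the index of the instruction that reads this leaf.

*Claim.* If $v\in e\cap e'$ and $\tau(e)\le s<\tau(e')$, then $x_v$ can be read from the designated monomial of some register after step $s$.

On the way from the leaf of $e$ to the root, take the last instruction $g$ of index at most $s$. Its result is used after step $s$, so it is then in a register. Its subtree contains the leaf of $e$ but not that of $e'$. Replace this subtree by a parse tree of the designated monomial of $g$. Since nothing cancels, the result is the monomial of some assignment $x'$. It still contains $\theta_{e',x_{e'}}$, so $x'_v=x_v$. The designated monomial contains an entry of $e$, and all its entries agree with $x'$. This proves the claim.

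Let $\ell=\lceil\log_2T\rceil$. For each $v$, let $J_v$ be the smallest dyadic subinterval of $\{1,\dots,2^\ell\}$ containing $\tau(e)$ for all $e\ni v$. Adjacent variables have intersecting, hence nested, intervals. In a connected set, a longest interval therefore contains all the others. Build a pseudo tree by always choosing a variable with a longest interval as the root. It has a path $P=path(v^*)$ with $w(P)\ge d$, and all intervals on $P$ contain a common step $t\le T$.

We encode $P$ and $x_P$ by $t$ and one symbol per variable. A variable outside $P$ gets a blank. If $v\in P$ and $J_v=\{t\}$, an operand of instruction $t$ reveals $x_v$, and we name that operand. Otherwise we give the length of $J_v$, which together with $t$ determines its midpoint, and the register supplied by the claim at that midpoint.

There are at most $T(S\ell+3)^n$ codes. Each agrees with at most a fraction $2^nN^{-d}$ of the assignments, and each assignment agrees with its own code. The inequality follows.

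Finally, a search tree with $M$ nodes is a formula of size $O(M|E|)$. Evaluating the larger operand first turns it into a program of that length with $O(\log(M|E|))$ registers. □

**Proof of Proposition 10** (*paths and width*). Weight $1/2$ on the vertices of an induced path is a weighting. If the path has $p$ vertices, every pseudo tree has a branch containing at least $\log_2(p+1)$ of them: take the top vertex and recurse on the longer side. Hence $p<L:=4^d$.

Let $\gamma$ be a probability distribution on the scopes, and let $\gamma[U]$ be the probability that a scope meets $U$. We first construct a set $Q$ with $\rho(Q)=O(d^3)$ such that $\gamma[D]\le3/4$ for every component $D$ of $G-Q$.

*Step 1: a fractional separator.* Call a set *balanced* if every component $D$ left by its removal has $\gamma[D]\le1/2$. In any pseudo tree, take a deepest $v$ with $\gamma[sub(v)]>1/2$. Then $path(v)$ is balanced, because no scope meets two disjoint subtrees. So every weighting has a balanced set of weight at most $d$.

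By the minimax theorem there is a random balanced set $A$ such that $y(u)=\Pr[u\in A]$ satisfies $\sum_uw(u)y(u)\le d$ for all weightings $w$. By duality there are $\lambda_e\ge0$ with
$$\sum_e\lambda_e\le d,\qquad \sum_{e\ni u}\lambda_e\ge y(u)\quad\text{for all }u.$$

We use the following fact.

(∗) *If every two vertices of $U$ are joined by a path of $y$-weight less than $1/3$, then $\gamma[U]\le3/4$.*

Suppose not. Draw $e,e'$ independently from $\gamma$ conditioned on meeting $U$, and join them by such a path. The set $A$ misses the path with probability greater than $2/3$. When it does, $e$ and $e'$ meet the same component of $G-A$. For fixed $A$ and $e$, that event has probability at most $(1/2)/(3/4)=2/3$, a contradiction.

*Step 2: rounding.* The set $Q_0=\{u:y(u)\ge1/100\}$ has $\rho(Q_0)\le100d$. At most one component $D$ of $G-Q_0$ has $\gamma[D]>3/4$. If there is none, take $Q=Q_0$.

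Put $\varepsilon=1/(100L)$. Give $u\in D$ length $y(u)$ if $y(u)\ge\varepsilon$, and length $0$ otherwise. Let $dist$ be the least length of a path in $D$, counting both ends. The $y$-weight of an induced path exceeds its length by at most $1/100$. By (∗), every ball $U$ of radius at most $1/10$ has $\gamma[U]\le3/4$.

Fix $z\in D$ and $\alpha\in[1/20,1/10]$. Let $Q(z,\alpha)$ consist of the vertices of $D$ that are outside the ball of radius $\alpha$ about $z$ and adjacent to it. For a scope meeting $D$, let $t_e=\min_{u\in e\cap D}dist(z,u)$. A vertex $u\in Q(z,\alpha)$ has positive length, so $y(u)\ge\varepsilon$. For $e\ni u$, both $\alpha$ and $t_e$ lie in $[dist(z,u)-y(u),\,dist(z,u)]$. Therefore the numbers
$$\frac{\lambda_e}{\max(|t_e-\alpha|,\varepsilon)}$$
form a fractional cover of $Q(z,\alpha)$. For uniform $\alpha$ its expected weight is $O(d\log(1/\varepsilon))=O(d^2)$. Choose $\alpha_z$ for which the weight is at most its expectation.

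Take a maximal set of centers in $D$ at pairwise distance greater than $1/20$. If there are at least two, start an induced path from each center toward another, and stop when its length first reaches $1/100$. These paths have length less than $2/100$, so they are pairwise apart. Each scope contains at most two of their vertices, so their total length is at most $2d$. Hence there are at most $200d$ centers.

Let $Q$ be the union of $Q_0$ and the sets $Q(z,\alpha_z)$ over the centers. The balls cover $D$, so each component of $D\setminus Q$ lies in one ball. Thus $Q$ is as required.

*Step 3: the pseudo tree.* Choose $s=O(d^3)$ so that always $\rho(Q)\le s-1$. We build a pseudo tree for any connected $C$ with $\rho(\Gamma(C))\le4s$, starting from $C=V$.

Take a fractional cover of $\Gamma(C)$ of weight at most $4s$, normalize it, and obtain $Q$ as above. If $\Gamma(C)=\emptyset$, take $Q=\emptyset$. Add one vertex of $C$ to get $Q'$. Place $Q'\cap C$ in a chain, and attach below it the trees built for the components $C'$ of $C\setminus Q'$.

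If $D$ is the component of $G-Q$ containing $C'$, then $\Gamma(C')\subseteq Q'\cup(\Gamma(C)\cap D)$. So $\rho(\Gamma(C'))\le s+3s$, and the recursion applies. The bag of each chain vertex lies in $\Gamma(C)\cup Q'$, which gives cover width at most $5s$. □

**Proof of Proposition 12** (*no large spiders*). Let $f_0=0$ and $f_{j+1}=\frac14+(1-\frac1q)f_j$. We show that a spider of order $j$ supports a weighting $w$ and a distribution $\mu$ such that
$$\mathbb E_{v\sim\mu}\,w(path(v))\ge f_j$$
in every pseudo tree of $H$. For $j=0$, take $w=0$.

For order $j+1$, let $(w_i,\mu_i)$ belong to $Y_i$, and let $\mu$ be the average of the $\mu_i$. For $v\in Y_i$, let $\Pi_v$ be an induced path within $P_i\cup Y_i$ from the common first vertex to $v$. Put
$$w_0(u)=\tfrac12\Pr_{v\sim\mu}[u\in\Pi_v],\qquad w=w_0+\Bigl(1-\frac1q\Bigr)\sum_{i=1}^q w_i .$$

A scope that meets no $Y_l$ has weight $w_0(e)\le1$. A scope that meets $Y_l$ lies in $\Gamma[Y_l]$. It therefore meets no other $Y_i$, and meets $\Pi_v$ only if $v\in Y_l$. Its weight is at most $\frac1q+(1-\frac1q)$. So $w$ is a weighting.

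Draw $v,v'$ independently from $\mu$. The top vertex of the connected set $\Pi_v\cup\Pi_{v'}$ lies in both $path(v)$ and $path(v')$. By symmetry, $path(v)$ meets $\Pi_{v'}$ with probability at least $1/2$. Thus $w_0$ contributes at least $1/4$ to the expectation. By induction the other terms contribute at least $(1-\frac1q)f_j$.

A spider of order $q=8d$ would now give $ad(H)\ge f_q=2d\,(1-(1-1/q)^q)>d$. □

**Proof of Proposition 14** (*properties of targets*). The target $B_i$ contains the chosen heavy set, so it is heavy. The sets $B_i\cup X_i$ are pairwise disjoint and $U_{i+1}$ avoids $\Gamma[B_i]$, so the targets are pairwise apart. A neighbor of $B_i$ in $U_i$ lies outside $sub(v_i)$, so $X_i\subseteq bag(v_i)$. With $X=\bigcup_iX_i$, we have $B_i\cap X=\{v_i\}$.

Every heavy $Y\subseteq C_0$ meets $X$. Suppose it does not. Since the construction has stopped, $Y$ meets some $B_i$. Take the least such $i$, so that $Y\subseteq U_i$. As $Y$ is connected and avoids $X_i$, it lies in $B_i\setminus\{v_i\}$. Its top vertex is then deeper than $v_i$, a contradiction.

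Every reachable $C$ satisfies
$$C\cap X_i\ne\emptyset\ \Longrightarrow\ B_i\subseteq C. \tag{1}$$
This holds for $C_0$. Deleting an admissible variable other than $v_i$ leaves $B_i$ intact, and the remaining vertices of $X_i$ stay in its component. The variable $v_i$ is deleted only when no other vertex of $X_i$ remains. So (1) is preserved.

Part 1 follows, since $I(C)=\emptyset$ implies $C\cap X=\emptyset$. For part 2, the set $C\cap X_i$ contains $v_i$, and hence contains an admissible variable.

In part 3, $u$ belongs to no target, because the targets are apart. Being adjacent to a target, it was removed during the construction. So $u\in X_l\setminus\{v_l\}$ for some $l$, and $u$ is admissible.

Now suppose $u\in\Gamma(B_i)\setminus bag(v_i)$. Then $u$ is a proper descendant of $v_i$. The connected set $B_i\cup\{u\}$ has an edge leaving $sub(u)$, so $B_i$ contains a vertex of $bag(u)$. For different $i$ these vertices are distinct and share no scope. Their number is at most $\rho(bag(u))\le k$. □

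**Proof of Proposition 15** (*a shared variable*). If some $\mu(i)\ge1/m$, apply Proposition 14(2). Assume from now on that every $\mu(i)<1/m$.

We claim that some $u\in C$ has $\mu\{i:u\in\Gamma[B_i]\}\ge1/(q^2L)$. Suppose not, and fix $z\in C$. For each $i\in I(C)$, choose a spider $Y_i\subseteq B_i$ of order $j$ and an induced path $P_i$ in $C$ from $z$ to a vertex of $Y_i$.

Draw $i_1,\dots,i_q$ independently from $\mu$. For $s\ne t$, the path $P_{i_s}$ meets $\Gamma[B_{i_t}]$ with probability less than $1/q^2$. So in some outcome none of these events occurs. In that outcome the indices are distinct, since $P_i$ meets $B_i$. The chosen paths and spiders form a spider of order $j+1$ in $C$, a contradiction.

The vertex $u$ of the claim touches targets of total probability at least $2k/m$, and hence at least two targets. By Proposition 14(3) it is admissible. Discarding at most $k$ exceptional indices leaves probability at least $k/m\ge1/m$. □

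**Proof of Theorem 16** (*size of the tree*). Whenever $I(C)=\emptyset$, the set $C$ contains no spider of the current order $j$. This holds initially by assumption, and later by Proposition 14(1). So Proposition 15 applies in every phase. Since a single variable is a spider of order $0$, the phase number never becomes negative.

Let $W=\sum_{i\in I(C)}W_i$, taken after step 1. At an unpruned node every $N_e\ge1$, and a bag has at most $kr$ variables. Hence
$$1\le W\le n(2^rN)^k .$$
By Proposition 15, the selected variable satisfies $\sum_{i\in J}\widehat W_i\ge W/m$. Within a phase no load increases and no target is added. We show that $W$ drops by at least $W/(4m)$ on passing to any OR child.

Below $u=a$, each $i\in J$ either leaves $I(C)$ or has its load at least halved. The drop is at least $\frac12\sum_{J}W_i\ge\frac14\sum_J\widehat W_i$.

Below $u<a$ or $u>a$, let $A$ be the new interval of $u$. For $i\in J$ put $g_i=\sum_{e\ni u}\gamma^i_e\ge1$. The load $W_i$ is multiplied by
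$$\prod_{e\ni u}p_e(A)^{\gamma^i_e}\le\prod_{e\ni u}p_e(A)^{\gamma^i_e/g_i}\le\pi_i(A),$$
by the inequality of arithmetic and geometric means. Since $a$ is a median, the drop is at least
$$\sum_{i\in J}W_i(1-\pi_i(A))\ge\frac12\sum_{i\in J}\widehat W_i(1-\pi_i(A))\ge\frac14\sum_{i\in J}\widehat W_i .$$

A path therefore contains at most $1+4m\ln(n(2^rN)^k)$ OR nodes of each phase. Over the $q$ phases it contains at most $t=O(q^3k^2L\log(2^rnN))$ OR nodes.

An OR node is determined by the sequence of outcomes $<,=,>$ leading to it and by any one variable of its set $C$. So there are at most $n3^t$ OR nodes, each with at most three AND children. □

**Proof of Theorem 8** (*upper bound*). By Proposition 10 and the algorithm of [10], we can compute in polynomial time a pseudo tree of cover width $k=O(d^9)$. Linear programming gives covers of its bags. Take $L=4^d$ and $q=8d$. Propositions 10 and 12 and Theorem 16 give the bound on the number of nodes.

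The largest size $s_j$ of a spider of order $j$ satisfies $s_{j+1}\le q(s_j+L)$. The spiders used thus have size bounded in terms of $d$, and can be found by exhaustive search in polynomial time. So the targets are computable in time polynomial in $\|H\|$.

The counts $N_e$ and the median are found by repeated scans of the input tables. The numbers $\widehat W_i$ require only constant relative precision. Each recursive call holds $\mathrm{poly}(\|H\|)$ words, and for fixed $d$ the recursion depth is $O(\log(2^rnN))$. □

**Proof of Corollary 17** (*tractable classes*). Propositions 10 and 12 give 1 ⇒ 2, and Theorem 16 gives 2 ⇒ 3. The conversion of trees into programs in the proof of Theorem 9 gives 3 ⇒ 4. Under 4, applying Theorem 9 to a fixed member and letting $N\to\infty$ shows $ad(H)\le c$. □

**Proof of Proposition 19.** Call a variable of $C$ *free* if its interval is its whole domain and the intervals of all its neighbors contain $0$. We follow only branches on which a variable loses the value $0$ while it is free. The variables that have lost $0$ then share no scope. Every box we visit therefore contains a solution, and is not pruned.

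We show by induction on the height of an OR node that, if a set $U$ is free there, its subtree has at least $K^{b(U)}$ nodes. This is trivial for $U=\emptyset$. Otherwise let the connected set $F\subseteq U$ attain $b(U)$, and let $u$ be the selected variable.

If $u\notin F$, follow $u=0$. The set $F$ stays free and lies in one OR child, and $b(F)=b(U)$.

If $u\in F$, each of the $K$ nonzero values leaves $F\setminus\Gamma[u]$ free, and $b(F\setminus\Gamma[u])\ge b(U)-1$. Unless this set is empty, a connected subset attaining its value lies in one OR child. So each of these $K$ AND nodes roots at least $K^{b(U)-1}$ nodes. □

**Proof of Theorem 20** (*dynamic vs. static ordering*). Theorem 9 gives $ad(H)\le c$, and Proposition 19 gives $b(V)\le c$. By Proposition 10, fix a pseudo tree of cover width at most $k=O(c^3)$.

We build another pseudo tree by repeatedly choosing a root for the current component. The construction has phases $\beta=b(V),\dots,1$. Phase $\beta$ starts from a component $C_0$ with $b(C_0)\le\beta$, and its heavy sets are the connected sets with $b\ge\beta$. It ends at a component $C$ with $I(C)=\emptyset$, for which $b(C)\le\beta-1$ by Proposition 14(1).

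While $|I(C)|\ge2k$, choose $u\in C$ with $b(C\setminus\Gamma[u])\le\beta-1$. Such a variable exists because $b(C)\le\beta$. Since $b$ is monotone, $u\in\Gamma[B_i]$ for every $i\in I(C)$. By Proposition 14(3), $u$ is admissible and lies in all but at most $k$ of the corresponding bags. When $0<|I(C)|<2k$, choose any admissible variable.

Consider one branch during one phase. The sets $I(C)$ shrink along it. If the first rule is used, let $I^*$ be the last such set of size at least $2k$. Every variable chosen by that rule lies in $bag(v_i)$ for at least half of the $i\in I^*$. These variables are covered by $\frac{2}{|I^*|}\sum_{i\in I^*}\gamma^i$, which has weight at most $2k$.

By (1), the variables chosen by the second rule lie in fewer than $2k$ bags, so they have a cover of weight at most $2k^2$. Summing over the phases gives cover depth at most $c\,(2k+2k^2)=O(c^7)$. □

**Proof of Proposition 21** (*separations*). (1) Let $V_s$ be the set of variables that properly extend the string $s$. It is connected when $|s|<h$.

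Given a weighting, build a pseudo tree of $V_s$ as follows. Let $x$ be the lighter of $s0,s1$, and let $x'$ be the other. The root is $x$. Below it place the tree of $V_x$ and, separately, $x'$ followed by the tree of $V_{x'}$. Then $path(v)$ consists of the nonempty prefixes of $v$ and of some of their siblings, each no heavier than the corresponding prefix. The prefixes lie in one scope, so $ad(H_h)\le2$. Since $2^r=n+2$, Theorem 8 gives splitting trees of size $(nN)^{O(1)}$.

For every $u\in V_s$, the set $\Gamma[u]$ avoids $V_{s0}$ or $V_{s1}$. By induction, $b(V_s)\ge h-|s|$. Proposition 19 with $K=2^h$ gives the lower bound.

(2) Replace each variable of $H_h$ by $h2^h$ copies that occur in the same scopes. Adding the weights of the copies and placing them consecutively shows that the adaptive depth is still at most $2$. Take the exclusive model with $K=1$, and use free variables as in the proof of Proposition 19.

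Let $|s|=h-j$ with $j\ge1$. Suppose that at an OR node there is a free set $F$ consisting of $j2^h$ copies of each string in $V_s$. We show by induction on $j$ that its subtree has at least $2^{hj}$ nodes.

At each step follow the child that keeps the value $0$, or the only child if $0$ has already been lost. Stay with the component that contains the free part of $F$. Until $2^h$ distinct variables of $F$ have been selected, every string retains a free copy, so this part is nonempty and connected. The path therefore selects $2^h$ free variables of $F$.

Each of these selections has another AND child, which restricts the variable to $1$. There, at least $(j-1)2^h$ copies of each string remain free in one of $V_{s0},V_{s1}$. By induction, or trivially if $j=1$, this child roots at least $2^{h(j-1)}$ nodes. These $2^h$ subtrees are disjoint, which completes the induction. Taking $j=h$ gives the result. □
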